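# Instance-Optimal Identification of Many Infection Sources from One Early Snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

We see one snapshot of an outbreak on an $n$-node network and know nothing about the number $k$ of its sources or their placement. What can be guaranteed about the *true* sources? We study continuous-time models, including SI, SIS, SIR and SIRS, with known rates, known age and fully observed node states. Let $\tau\ge1$ bound the age times the largest total rate at a node.

Our algorithm, Rewind, takes any $m$ source detectors as black boxes. On every network and every source set with $k\ge(1/\epsilon)^{\exp(O(\tau))}\log^2(2m)$, its expected F1-measure is at least that of the best detector for that instance, minus $\epsilon$. It also estimates $k$ with expected relative error $\epsilon$. It needs no prior and no training data. For bounded $\tau$ and $k\ge\log^3n$, this gives one polynomial-time algorithm that asymptotically matches, instance by instance, every algorithm with a given polynomial running time. The doubly exponential dependence on $\tau$ is necessary, already for SI on disjoint cliques.

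## 1. Introduction

Rumors, worms and diseases often enter a network at many points at once. By the time anyone looks, the cascades have merged. An investigator wants to know how many sources there were and where, and usually has a single snapshot to work from.

Nguyen, Ghosh, Mayo and Dinh [1] gave an algorithm, SISI, that works on general graphs without being told the number of sources. Its approximation ratio concerns a surrogate: how closely a fresh cascade from the returned nodes resembles the snapshot. The evidence that it finds true sources is experimental, and non-progressive models, in which nodes recover, are left open.

No method can promise a high F1-measure on every instance, because different source sets can produce the same snapshot. We ask instead for an algorithm that finds the true sources as well as any competing method does, on each instance separately. There are three obstacles.

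- *There is no ground truth.* Detectors must be compared on one snapshot whose sources may have been placed by an adversary.
- *Detectors can be unstable.* Changing one node may change the whole output, so even an unbiased estimate of quality can be useless.
- *The outbreak can be small.* Errors must scale with $k$ rather than $n$.

Rewind applies short random bursts of the forward dynamics to the snapshot and records how a detector reacts. These reactions estimate the time derivatives of the overlap between the detector's output and the set of nodes infected at an earlier time. Analytic continuation carries that overlap back to time zero, where it is the number of true sources found. We also show that a moderate number of bursts is statistically invisible, so the same bursts can stabilize any detector at almost no cost.

The following results concern continuous-time models with known rates, known normalized age $\tau\ge1$ and a complete snapshot.

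- **Counting.** On every network, the number of arbitrarily placed sources can be estimated with expected relative error $\epsilon$ once $k\ge(1/\epsilon)^{\exp(O(\tau))}$ (Theorem 2).
- **Identification.** If $k$ is larger by a factor $\log^2(2m)$, Rewind loses at most $\epsilon$ in expected F1-measure against the best of $m$ arbitrary detectors (Theorem 3). For bounded $\tau$ and $k\ge\log^3n$, it is asymptotically instance-optimal against algorithms with a given polynomial running time (Theorem 4). Non-progressive models are included.
- **A matching limit.** Both tasks need $k$ doubly exponential in $\tau$ on some networks, whatever the computing power (Theorem 1). At a fixed small accuracy, their worst-case horizon is therefore $\tau=\Theta(\log\log k)$.

**Related works.** One line of research proves guarantees about true sources on special networks. It includes single sources on trees [2, 3], and several sources on trees [4] or random graphs [5]. A second line treats general graphs by optimizing a surrogate, such as description length [6] or symmetric difference [7, 1]. Two statistical methods apply to every graph. Dawkins, Li and Xu [8] construct confidence sets for a single source. Jian et al. [9] guarantee recall for several sources, using a calibration set of labeled outbreaks. We know of no earlier consistent count, or competitive F1 guarantee, for arbitrarily placed sources on arbitrary networks.

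Our benchmark comes from universal denoising [10]. The closest result is by Ordentlich [11], who combines loss estimation with randomization to match the better of two arbitrary denoisers on the binary symmetric channel. We follow that plan. His channel acts on each coordinate independently, whereas an epidemic couples the nodes, so both the loss estimator and the randomization must be built differently. Exponential weighting of unbiased risk estimates appears in [12]. Expansion over connected clusters followed by analytic continuation was used by Wild and Alhambra [13] to simulate quantum dynamics, with a logarithmic map taken from Barvinok [14]. Our lower bound uses Chebyshev moment matching, as in [15].

**Organization.** Section 2 defines the problem and proves the lower bound. Section 3 presents Rewind and Section 4 analyzes it. Section 5 discusses the assumptions.

## 2. Models and Problem Definition

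Throughout, $C$ is an absolute constant whose value may change, logarithms are natural, and $\|\cdot\|$ is the supremum norm.

| Notation | Description |
|---|---|
| $V,\ n$ | Node set and its size |
| $S,\ k$ | True sources and their number |
| $X,\ \tau$ | Snapshot and its normalized age |
| $A(x),\ \lvert x\rvert$ | Non-susceptible nodes of configuration $x$, and their number |
| $\psi_1,\dots,\psi_m$ | Competing detectors |
| $F(U)$ | F1-measure of a node set $U$ |

### 2.1 Infection Model

Each node has a state in a finite set that contains $0$, meaning susceptible. A *local model* is a finite family of transitions. A transition $t$ has a support $V(t)$ of one or two nodes, a rate $r_t>0$, and a map $x\mapsto tx$ that reads and changes only the states in $V(t)$. There is no spontaneous infection: $tx=x$ whenever $x$ vanishes on $V(t)$.

Each transition is applied at the rings of its own independent Poisson clock. The resulting process $(X_s)$ has generator
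$$\mathcal Lg(x)=\sum_t r_t\,\big(g(tx)-g(x)\big).$$
The SI model has one transition per directed edge. The SIS, SIR, SIRS and SEIR models add one-node transitions. Rates may vary across the network.

We choose the unit of time so that the age satisfies $\tau\ge1$ and
$$\sum_{t:\,v\in V(t)}r_t\le1\qquad\text{for every }v\in V.\tag{1}$$
If the largest such sum was originally $B$ and the age was $\tau'$, we can take $\tau=\max\{1,B\tau'\}$.

The initial configuration $x_0$ is fixed, arbitrary and unknown. The sources are $S=A(x_0)$, with $k=|S|\ge1$. We observe $X=X_\tau$.

**Lemma 1.** *We have $ke^{-s}\le\mathbb E|X_s|\le ke^s$. If $g$ is $\ell$-Lipschitz for the Hamming distance, then $\operatorname{Var}g(X)\le4\ell^2ke^{2\tau}$. In particular, $\mathbb E|X|^2\le5k^2e^{2\tau}$.*

*Proof.* The transitions that meet $A(x)$ have total rate at most $|x|$, and each raises $|x|$ by at most one. This gives the upper bound on the mean. A source is untouched up to time $s$ with probability at least $e^{-s}$, which gives the lower bound.

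The upper-bound argument also applies to the disagreements between two copies driven by the same clocks. Hence $g_s=e^{(\tau-s)\mathcal L}g$ is $\ell e^{\tau-s}$-Lipschitz. The martingale $g_s(X_s)$ yields
$$\operatorname{Var}g(X)=\int_0^\tau\mathbb E\sum_tr_t\big(g_s(tX_s)-g_s(X_s)\big)^2ds\le\int_0^\tau ke^s\cdot4\ell^2e^{2(\tau-s)}\,ds\le4\ell^2ke^{2\tau}.\qquad\square$$

### 2.2 Problem Formulation

A *detector* is any map $\psi$, possibly randomized, from configurations to sets of nodes. We measure an output $U$ by the harmonic mean of its precision and recall,
$$F(U)=\frac{2|U\cap S|}{|U|+k}.$$

**Definition 1 (Competitive source identification).** Given the model, the age $\tau$, the snapshot $X$ and detectors $\psi_1,\dots,\psi_m$, output a set $\hat S$. The *regret* at $x_0$ is
$$\max_j\ \mathbb E\,F(\psi_j(X))-\mathbb E\,F(\hat S).$$

The expectations are over the epidemic and any internal randomness. There is no averaging over sources, so the best detector may depend on $x_0$.

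### 2.3 Impossibility for Old Outbreaks

**Theorem 1.** *Let $\tau$ exceed a sufficiently large absolute constant. The following hold for the SI model on disjoint unions of equal cliques, with one common rate satisfying (1).*

*(a) For every $0<\epsilon\le1/100$ there is such a network on which every estimator $\hat k$ has $\mathbb E|\hat k-k|>\epsilon k$ for some source set with $k\ge(1/\epsilon)^{\exp(\tau/200)}$.*

*(b) There are such a network and two detectors for which every algorithm has regret at least $1/4$ on some source set with $k\ge\exp(\exp(\tau/200))$.*

The proof rests on two ways of seeding a clique that later look almost identical.

**Lemma 2.** *For $\tau$ as above and every integer $L\ge1$, there are a clique and two distributions $\pi_+,\pi_-$ on its nonempty source sets such that:*

- *the two snapshot laws are within total variation distance $e^{-2L}$;*
- *the expected fractions of sources satisfy $\mu_+-\mu_-\ge\Delta:=\exp(-4Le^{-\tau/100})$.*

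*Proof.* Put $R=e^{\tau/50}\ge9$. Take $Q=\lceil6LR^2\rceil$ nodes and rate $1/(2Q)$ on each directed edge. Given their number, the sources will be uniformly placed, so only the number $j$ of infected nodes matters. On $\{L+1,\dots,Q\}$ this number has generator
$$\mathcal Lg(j)=\frac{j(Q-j)}{2Q}\big(g(j+1)-g(j)\big).$$

Let $q(j)=\prod_{i=1}^L(j-i)$ and $\mathcal V=\{P/q:\deg P\le L\}$. This space is spanned by $1$ and the functions $1/(j-i)$ for $1\le i\le L$. The image of $1/(j-i)$ under $\mathcal L$ is bounded at infinity and has at most simple poles at $i$ and $i-1$. A pole at $0$ is cancelled by the factor $j$. Thus $\mathcal L\mathcal V\subseteq\mathcal V$.

*Step 1: priors that agree on $\mathcal V$ have close snapshots.* Put $b=Q^L/L!$ and $\chi(j)=\binom{Q-j}{L}\big/\binom{j-1}{L}$. Direct substitution gives
$$\mathcal L\chi=-\frac{L(Q-L)}{2Q}\,\chi.$$
We have $0\le\chi\le b$, and $\chi(j)\ge1/b$ for $j\le Q-L$. So from any initial count above $L$,
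$$\Pr[\,|X|\le Q-L\,]\le b^2e^{-L\tau/4}.$$

Given $\|g\|\le1$, let $\tilde g\in\mathcal V$ agree with $g$ at $Q-L,\dots,Q$. Lagrange's formula gives
$$|\tilde g(j)|\le\sum_{i=0}^L\frac{q(Q-i)}{q(j)}\cdot\frac{Q^L}{i!\,(L-i)!}\le2^Lb^2.$$
Using $b\le(eQ/L)^L$ and $Q/L\le7e^{\tau/25}$, we obtain
$$|\mathbb Eg(|X|)-\mathbb E\tilde g(|X|)|\le(1+2^Lb^2)\,b^2e^{-L\tau/4}\le(4Q/L)^{4L}e^{-L\tau/4}\le e^{-2L}.$$
Since $e^{\tau\mathcal L}\tilde g\in\mathcal V$, two priors that agree on $\mathcal V$ give the same value of $\mathbb E\tilde g(|X|)$. Their snapshots are therefore within total variation distance $e^{-2L}$.

*Step 2: construction of the priors.* Let $1=y_0<\dots<y_L=R$ be the extremal points of the Chebyshev polynomial $T_L$, rescaled to $[1,R]$. Define integers
$$j_L=L+1,\qquad j_i=\lceil j_{i+1}y_{i+1}/y_i\rceil\quad(i<L).$$
Then $j_i/j_l\ge y_l/y_i$ for $i<l$. Also $j_iy_i\le j_{i+1}y_{i+1}+R$, so $j_0\le3LR\le Q/(2R)$.

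Every $g\in\mathcal V$ satisfies $g(Q)=\sum_i\ell_i\,g(j_i)$, where
$$\ell_i=\frac{q(j_i)}{q(Q)}\prod_{l\ne i}\frac{Q-j_l}{j_i-j_l}.$$
We have $q(j_i)\le j_i^L$ and $\prod_{l\ne i}(Q-j_l)\le q(Q)$. Hence
$$\sum_i|\ell_i|\le\sum_i\prod_{l\ne i}\frac{j_i}{|j_i-j_l|}\le\sum_i\prod_{l\ne i}\frac{y_l}{|y_l-y_i|}=T_L\!\Big(\frac{R+1}{R-1}\Big)\le e^{3L/\sqrt R}.$$
The equality is Lagrange's formula at $0$ for the rescaled Chebyshev polynomial, whose values at the $y_i$ alternate between $1$ and $-1$.

The signed measure $\sigma=\delta_Q-\sum_i\ell_i\delta_{j_i}$ annihilates $\mathcal V$. Its positive and negative parts have equal mass $(1+\sum_i|\ell_i|)/2\le e^{3L/\sqrt R}$. Normalize them to get $\pi_+$ and $\pi_-$. The function $j-\prod_l(j-j_l)/q(j)$ belongs to $\mathcal V$, so
$$\sum_jj\,\sigma(j)=\frac{\prod_l(Q-j_l)}{q(Q)}\ge Q\Big(1-\frac1{2R}\Big)^{L+1}\ge Qe^{-L/\sqrt R}.$$
Thus $\mu_+-\mu_-\ge e^{-4L/\sqrt R}=\Delta$. $\square$

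*Proof of Theorem 1.* (a) Take $L=\lfloor\frac14e^{\tau/100}\log\frac1{20\epsilon}\rfloor$. Then $\Delta\ge20\epsilon$ and $L\ge e^{\tau/200}\log(1/\epsilon)$. Seed $G=\lceil e^L\rceil$ cliques independently, either all from $\pi_+$ or all from $\pi_-$. In both cases $k\ge G$. The two snapshot laws are within distance $2e^{-L}$.

Suppose that $\mathbb E|\hat k-k|\le\epsilon k$ on all these source sets. Under the respective priors,
$$\mathbb E\,|\hat k/n-\mu_\pm|\le\epsilon+G^{-1/2}\le2\epsilon.$$
Comparing $\hat k/n$ with $(\mu_++\mu_-)/2$ then identifies the prior with error probability at most $1/5$ in each case. This contradicts the distance bound.

(b) Take $L=\lfloor e^{\tau/150}\rfloor$, so that $\Delta=1-o(1)$ as $\tau\to\infty$. Let $V_1$ and $V_2$ each consist of $\lceil e^L\rceil$ cliques. Prior $i$ seeds the cliques of $V_i$ from $\pi_+$ and the others from $\pi_-$, independently. The two snapshot laws are within distance $o(1)$.

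Under prior $i$ we have $\mathbb E|S\triangle V_i|=o(n)$, so the constant detector $\psi_i\equiv V_i$ scores $1-o(1)$. For every $U$, the value $F(U)$ is within $6|S\triangle V_i|/n$ of $2|U\cap V_i|/(|U|+n/2)$. These two fractions sum to at most $4/3$. Hence every algorithm scores at most $2/3+o(1)$ under one of the priors. Some source set in the support of that prior gives regret at least $1/4$. $\square$

## 3. Sampling-Based Rewind Algorithm

**Outline.** Section 3.1 defines the random perturbations of a snapshot. Section 3.2 uses them to estimate how many true sources a detector hits. Section 3.3 assembles the algorithm.

### 3.1 Burst Sampling

A *word* is a sequence $w=(t_1,\dots,t_l)$ of transitions. It has length $|w|=l$, support $V(w)=\bigcup_iV(t_i)$, and action $wx=t_l\cdots t_1x$. With $\alpha=1/48$, define
$$\rho(w)=\frac{r_{t_1}\cdots r_{t_l}}{l!},\qquad\nu(w)=\alpha^{l}\rho(w).$$

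**Definition 2 (Burst).** A *burst* is a nonempty word whose supports $V(t_i)$ have a connected intersection graph. We write $w\sim x$ if $V(w)$ meets $A(x)$.

A burst has $|V(w)|\le|w|+1$, and $wx=x$ unless $w\sim x$. Sums over $w$ range over bursts unless stated otherwise.

**Lemma 3.** *For every node $u$ and every $l\ge1$, we have $\sum_{|w|=l,\ u\in V(w)}\rho(w)\le6^l$.*

*Proof.* The intersection graph of $\{u\},V(t_1),\dots,V(t_l)$ has a spanning tree. There are $(l+1)^{l-1}\le e^l\,l!$ labeled trees. Fix one, root it at $\{u\}$, and sum the rates from the leaves inward. By (1), each transition contributes a factor of at most $2$. Finally, $2e<6$. $\square$

The corresponding sum of $\nu(w)$ is at most $8^{-l}$. It follows that for every node set $U$,
$$\sum_{V(w)\cap U\ne\emptyset}\nu(w)\le\frac{|U|}7,\qquad\sum_{V(w)\cap U\ne\emptyset}\nu(w)(|w|+1)^2\le C|U|.\tag{2}$$

A *move* from $x$ applies each burst $w\sim x$ with probability $\nu(w)/|x|$, and otherwise applies the empty word. Let $\mathcal K$ be its transition operator, and put
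$$\mathcal Bg(x)=\sum_w\nu(w)\big(g(wx)-g(x)\big)=|x|\,(\mathcal Kg-g)(x).$$

For an integer $K$, the procedure Blur$(x)$ makes $i$ successive moves, with $i$ uniform in $\{0,\dots,K-1\}$. Write $\bar g(x)=\mathbb E\,g(\mathrm{Blur}(x))$. Since $\mathcal K\bar g-\bar g=(\mathcal K^Kg-g)/K$,
$$|\mathcal B\bar g(x)|\le2|x|\,\|g\|/K.\tag{3}$$

### 3.2 Estimating Hits without Ground Truth

A *score* is a family $\phi=(\phi_v)_{v\in V}$ of real functions of the configuration. The operators $\mathcal L$, $\mathcal B$ and $g\mapsto\bar g$ act on scores componentwise. The *hits* of a score are
$$\mathcal H\phi(x)=\sum_{v\in S}\phi_v(x).$$
For $\phi_v(x)=\mathbf 1[v\in\psi(x)]$, this is the number of true sources that $\psi$ finds. We now construct a substitute for $\mathcal H$ that does not involve $S$.

Fix $0<\epsilon\le1/2$ and set
$$\gamma=\tfrac12e^{-96\tau},\qquad N=\Big\lceil\frac1\gamma\log\frac{4e^\tau}{\gamma\epsilon}\Big\rceil,\qquad M=2^N\le(1/\epsilon)^{\exp(C\tau)}.$$
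Let $a_l$ be the value at $z=1-2\gamma$ of the degree-$N$ Taylor polynomial, at $0$, of $\big(\frac1{96}\log(1-z)\big)^l$. Then $a_0=1$, and $a_l=0$ for $l>N$. For fixed $l$, the nonzero Taylor coefficients have the same sign. Also $(1-2\gamma)^i\le M2^{-i}$ for $i\le N$. Comparing with the value at $z=1/2$ gives $|a_l|\le M\,96^{-l}$.

Let $f_v(x)=\mathbf 1[x_v\ne0]$. For $w=(t_1,\dots,t_l)$, put
$$d_v(w,x)=\sum_{i=0}^l(-1)^{l-i}\binom li f_v(t_i\cdots t_1x),\qquad c_v(w,x)=a_l\,\alpha^{-l}\,d_v(w,x).$$
For $v\in V(w)$, the coefficient $c_v(w,x)$ has absolute value at most $M$. It depends only on the states in $V(w)$ and vanishes unless $w\sim x$. Define
$$\mathcal D\phi(x)=\sum_{v\in A(x)}\phi_v(x)+\sum_w\nu(w)\sum_{v\in V(w)}c_v(w,x)\,\phi_v(wx).\tag{4}$$

**Lemma 4.** *For every initial configuration and every score $\phi$,*
$$|\mathbb E\,\mathcal D\phi(X)-\mathbb E\,\mathcal H\phi(X)|\le\epsilon k\|\phi\|.$$

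*Proof.* Regard $f_v$ as a multiplication operator, and set
$$H(s)=\sum_v\big(e^{s\mathcal L}f_v\,e^{(\tau-s)\mathcal L}\phi_v\big)(x_0).$$
The state space is finite, so $H$ is entire. For $0\le s\le\tau$, it equals $\sum_v\mathbb E[f_v(X_s)\phi_v(X)]$. In particular, $H(0)=\mathbb E\,\mathcal H\phi(X)$.

*Step 1: derivatives.* Let $\Theta_tg(x)=g(tx)$ and $\Theta=\sum_tr_t\Theta_t$. The operators $\Theta$ and $\mathcal L$ differ by a multiple of the identity. Differentiating $H$ a total of $l$ times therefore replaces $f_v$ by $\operatorname{ad}^l(f_v)$, where $\operatorname{ad}(O)=\Theta O-O\Theta$. The identity
$$\operatorname{ad}^l(f_v)=\sum_{i=0}^l(-1)^{l-i}\binom li\Theta^if_v\Theta^{l-i}$$
gives
$$\frac1{l!}\operatorname{ad}^l(f_v)\,g(x)=\sum_{\text{all words of length }l}\rho(w)\,d_v(w,x)\,g(wx).\tag{5}$$

We also have
$$\operatorname{ad}^l(f_v)=\sum_{t_1,\dots,t_l}r_{t_1}\cdots r_{t_l}\,[\Theta_{t_l},\dots[\Theta_{t_1},f_v]\dots].$$
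Operators on disjoint node sets commute. Hence a term vanishes unless each $V(t_i)$ meets $\{v\}\cup V(t_1)\cup\dots\cup V(t_{i-1})$. View (5) as a polynomial identity in the rates. A monomial has coefficient zero unless its transitions form a connected family whose support contains $v$. For $l\ge1$, we may thus restrict (5) to bursts with $v\in V(w)$.

Put $D_0\phi(x)=\sum_{v\in A(x)}\phi_v(x)$ and, for $l\ge1$,
$$D_l\phi(x)=\sum_{|w|=l}\rho(w)\sum_{v\in V(w)}d_v(w,x)\,\phi_v(wx).$$
Then $\mathcal D=\sum_la_lD_l$, and for $0\le s\le\tau$,
$$H^{(l)}(s)/l!=\mathbb E\big[D_l\big(e^{(\tau-s)\mathcal L}\phi\big)(X_s)\big].\tag{6}$$

*Step 2: a bound at complex times.* Lemma 3 gives $|D_l\phi(x)|\le(l+1)12^l|x|\,\|\phi\|$. By (6) and Lemma 1,
$$|H^{(l)}(s)|/l!\le(l+1)\,12^l\,ke^\tau\|\phi\|\qquad(0\le s\le\tau).$$
Summing the Taylor series shows that $|H|\le4ke^\tau\|\phi\|$ within distance $1/24$ of the segment $[0,\tau]$.

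*Step 3: continuation.* Let $\zeta(z)=\tau+\frac1{96}\log(1-z)$. On the disk $|z|\le1-\gamma$,
$$|\operatorname{Im}\zeta|\le\frac{\pi}{192},\qquad-\frac{\log2}{96}\le\operatorname{Re}\zeta\le\tau+\frac{\log2}{96}.$$
So the bound of Step 2 holds for $H\circ\zeta$ on this disk.

At $z_0=1-2\gamma$ we have $\zeta(z_0)=0$. By (6) with $s=\tau$, the degree-$N$ Taylor polynomial of $H\circ\zeta$ takes the value $\mathbb E\,\mathcal D\phi(X)$ at $z_0$. Since $z_0/(1-\gamma)\le1-\gamma$, Cauchy's estimate bounds the remainder by
$$4ke^\tau\|\phi\|\sum_{i>N}(1-\gamma)^i\le4ke^\tau\|\phi\|\,\frac{e^{-\gamma N}}\gamma\le\epsilon k\|\phi\|.\qquad\square$$

### 3.3 The Rewind Algorithm

Set
$$K=\big\lceil(Me^\tau/\epsilon)^3\log(2m)\big\rceil,\qquad T=\big\lceil((N+2)Me^\tau/\epsilon)^2\log(2m)\big\rceil.$$
No parameter depends on $k$.

The procedure Estimate$(\phi,x)$ returns $0$ if $|x|=0$. Otherwise it averages $T$ independent copies of
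$$|x|\Big(\phi_u(x)+\sum_{v\in V(w)}c_v(w,x)\,\phi_v(wx)\Big),$$
where $u$ is uniform in $A(x)$ and $w$ is the word chosen by a move from $x$. Values of $\phi$ may be replaced by unbiased samples in $[-1,1]$.

For $\|\phi\|\le1$, each copy has mean $\mathcal D\phi(x)$ and absolute value at most $(N+2)M|x|$. For up to $m$ such scores, Hoeffding's maximal inequality and Lemma 1 give
$$\mathbb E\max_j\big|\mathrm{Estimate}(\phi^j,X)-\mathcal D\phi^j(X)\big|\le2\epsilon k.\tag{7}$$

Let Count$(x)=\max\{1,\mathrm{Estimate}(\mathbf 1,x)\}$, where $\mathbf 1$ is the constant score. To detector $\psi_j$ we attach the score
$$\phi^j_v(x)=\mathbb E\Big[\mathbf 1[v\in U]\,\frac{\kappa}{|U|+\kappa}\Big],\qquad U=\psi_j(x),\quad\kappa=\mathrm{Count}(x).\tag{8}$$
To sample $\bar\phi^j(x)$, run Blur$(x)$ and then run $\psi_j$ and Count on the result.

> **Algorithm 1: Rewind**
>
> **Input:** model, age $\tau$, snapshot $X$, accuracy $\epsilon$, detectors $\psi_1,\dots,\psi_m$.
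>
> 1. For each $j$, compute $\hat h_j=\mathrm{Estimate}(\bar\phi^j,X)$.
> 2. Choose an index $\hat\jmath$ that maximizes $\hat h_j$.
> 3. Return $\hat S=\psi_{\hat\jmath}(\mathrm{Blur}(X))$, computed with fresh randomness, and $\hat k=\mathrm{Count}(X)$.

## 4. Algorithm Analysis

We state errors as $C\epsilon$. Running the algorithm with accuracy $\epsilon/C$ gives the forms in the introduction, and changes only the constant in $\exp(C\tau)$.

### 4.1 Counting Guarantee

**Theorem 2.** *For every local model normalized as in (1), every $0<\epsilon\le1/2$ and every initial configuration with $k\ge(Me^\tau/\epsilon)^2$,*
$$\mathbb E\,|\mathrm{Count}(X)-k|\le C\epsilon k.$$
*The threshold on $k$ is at most $(1/\epsilon)^{\exp(C\tau)}$.*

*Proof.* We have $\mathcal H\mathbf 1=k$, so Lemma 4 bounds the bias of $\mathcal D\mathbf 1(X)$ by $\epsilon k$. Changing one node affects only the terms of (4) whose support contains it. By (2), the function $\mathcal D\mathbf 1$ is therefore $CM$-Lipschitz. Lemma 1 bounds its standard deviation by $CMe^\tau\sqrt k\le C\epsilon k$. The sampling error is bounded by (7), and rounding up to $1$ cannot increase the error. $\square$

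### 4.2 Bursts Are Invisible

The next lemma says that an extra burst can hardly be told apart from one that occurred naturally just before the snapshot.

**Lemma 5.** *For every function $g$,*
$$|\mathbb E\,\mathcal Bg(X)|\le\sqrt{8ke^\tau\,\mathbb E[g(X)^2]},\tag{9}$$
$$|\mathbb E\,\bar g(X)-\mathbb E\,g(X)|\le5Ke^{2\tau}\|g\|/\sqrt k.\tag{10}$$

*Proof.* Condition on $X_{\tau-\alpha}=y$. The clocks that ring in $(\tau-\alpha,\tau]$ spell a random word. Any given word $u$ has probability $p_0\nu(u)$, where $p_0=\exp(-\alpha\sum_tr_t)$.

Split this word into its connected components, called *clusters*. They form a family $\Gamma$ of bursts with disjoint supports, and $\Gamma$ determines $X$. Clusters of lengths $l_i$ can be interleaved in $(\sum l_i)!/\prod l_i!$ ways. Hence
$$\Pr[\Gamma]=p_0\prod_{b\in\Gamma}\nu(b),\qquad\text{and so}\qquad\Pr[b\in\Gamma]\le\nu(b).\tag{11}$$

Call a cluster $b$ *live* if $b\sim y$. Let $U$ be the union of $A(y)$ and the supports of the live clusters. Then $A(X)\subseteq U$, so only bursts that meet $U$ contribute to $\mathcal Bg(X)$. Let $\Lambda_-$ be the total $\nu$-weight of those bursts.

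*Step 1: change of measure.* Given $\Gamma$ and a burst $w$, let $u$ be a uniformly random interleaving of the clusters that meet $w$. Replace those clusters by the single burst $b$ consisting of $u$ followed by $w$. The new family $\Gamma'$ produces the snapshot $wX$, and $b$ is live exactly when $w$ meets $U$.

Since $\nu(u)\nu(w)=\binom{|b|}{|w|}\nu(b)$, formula (11) gives
$$\Pr[\Gamma]\,\nu(w)\Pr[u\mid\Gamma,w]=\binom{|b|}{|w|}\Pr[\Gamma'].$$
The map $(\Gamma,w,u)\mapsto(\Gamma',b,|w|)$ is a bijection onto the triples $(\Gamma',b,l)$ in which $b\in\Gamma'$ and the last $l$ letters of $b$ form a burst. Indeed, $b$ is connected, so every component of the remaining prefix meets that suffix. Therefore
$$\mathbb E\,\mathcal Bg(X)=\mathbb E[g(X)\Lambda],\qquad\Lambda=\Lambda_+-\Lambda_-,\qquad\Lambda_+=\sum_{\text{live }b\in\Gamma}\omega(b).$$
Here $\omega(b)\le2^{|b|}$ is the sum of $\binom{|b|}{l}$ over the admissible $l$. Taking $g=1$ shows that $\mathbb E\Lambda=0$.

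*Step 2: variance.* The Poincaré inequality and the Mecke formula [16] state together that a square-integrable function $\Lambda$ of a Poisson process satisfies
$$\operatorname{Var}\Lambda\le\mathbb E\sum_p(\Lambda-\Lambda^{(p)})^2,$$
where $p$ ranges over the points and $\Lambda^{(p)}$ is computed with $p$ deleted. Our $\Lambda$ is square-integrable, since it grows at most exponentially in the number of rings.

Deleting a ring from a cluster that is not live changes nothing. Deleting one from a live cluster $b$ changes $\Lambda_+$ by at most $2^{|b|}$ and $\Lambda_-$ by at most $(|b|+1)/7$. By (11) and Lemma 3,
$$\mathbb E\Lambda^2\le\sum_{b\sim y}\nu(b)\,|b|\,4^{|b|+1}\le|y|\sum_{l\ge1}4l\,2^{-l}=8|y|.$$
Average over $y$. Cauchy–Schwarz and Lemma 1 now give (9).

*Step 3: blurring.* Let $\|g\|\le1$ and $d=\mathcal Kg-g$. Then $\|d\|\le1$ by (2), and
$$\mathbb E|X|\cdot\mathbb E\,d(X)=\mathbb E\,\mathcal Bg(X)+\mathbb E\big[(\mathbb E|X|-|X|)\,d(X)\big].$$
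By (9) and Lemma 1,
$$|\mathbb E\,d(X)|\le\frac{\sqrt{8ke^\tau}+2e^\tau\sqrt k}{ke^{-\tau}}\le\frac{5e^{2\tau}}{\sqrt k}.$$
Apply this bound to $g,\mathcal Kg,\mathcal K^2g,\dots$ and telescope to obtain (10). $\square$

### 4.3 Regret Guarantee

Lemma 4 controls only an expectation. To choose a detector, we need accuracy on the observed snapshot, for all detectors at once. We first show that $\mathcal B$ and $\mathcal D$ nearly commute.

**Lemma 6.** *For every score $\phi$, we have $|\mathcal B\mathcal D\phi(x)-\mathcal D\mathcal B\phi(x)|\le CM|x|\,\|\phi\|$.*

*Proof.* Write the first sum of (4) in the form of the second. For this, include for each node $v$ an empty word with support $\{v\}$, weight $1$ and coefficient $f_v(x)$. With $u$ ranging over bursts, the difference is
$$\sum_{u,w}\nu(u)\nu(w)\sum_{v\in V(w)}\big[c_v(w,ux)\,\phi_v(wux)-c_v(w,x)\,\phi_v(uwx)\big].$$
The bracket vanishes if $V(u)$ and $V(w)$ are disjoint. It also vanishes if neither meets $A(x)$. Otherwise its absolute value is at most $2M\|\phi\|$. Fix a word of the pair that meets $A(x)$, sum over the other word using (2), and then apply (2) again. $\square$

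**Lemma 7.** *Let $\phi^1,\dots,\phi^m$ be any scores of norm at most $1$, and let $k\ge K^2$. Then*
$$\frac1k\,\mathbb E\max_j\big|\mathcal D\bar\phi^j(X)-\mathcal H\bar\phi^j(X)\big|\le\epsilon+CMe^\tau\Big(\frac{\log(2m)}K\Big)^{1/3}.$$

*Proof.* Add the negatives of the scores to the list, and put $Z_j=(\mathcal D\bar\phi^j-\mathcal H\bar\phi^j)/k$ for $j\le2m$. We must bound $\mathbb E\max_jZ_j(X)$. We will apply Lemma 4 to a mixture that favors the scores with the largest errors.

By (2), we have $|Z_j(x)|\le CM(1+|x|/k)$. For $w\sim x$ we have $|wx|\le(|w|+1)|x|$, so (2) and (3) give $|\mathcal D\mathcal B\bar\phi^j(x)|\le CM|x|^2/K$. Since $\mathcal B\mathcal H=\mathcal H\mathcal B$, Lemma 6 and (3) yield
$$|\mathcal BZ_j(x)|\le\frac{CM|x|}k+\frac{CM|x|^2}{kK}+\frac{2|x|}K.$$
By Lemma 1,
$$\mathbb E\max_j|\mathcal BZ_j(X)|\le CMe^{2\tau}k/K.\tag{12}$$

*Step 1: stable weights.* For $\lambda>0$, define
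$$p_j(x)=\frac{e^{\lambda Z_j(x)}}{\sum_ie^{\lambda Z_i(x)}},\qquad\Phi(x)=\frac1\lambda\log\Big(\frac1{2m}\sum_ie^{\lambda Z_i(x)}\Big).$$
Expanding the Kullback–Leibler divergence gives the identity
$$I(x):=\sum_w\nu(w)\,\mathrm{KL}\big(p(x)\,\|\,p(wx)\big)=\lambda\Big(\mathcal B\Phi(x)-\sum_jp_j(x)\,\mathcal BZ_j(x)\Big).$$
Since $|\Phi|\le\max_j|Z_j|$, we have $\mathbb E[\Phi(X)^2]\le CM^2e^{2\tau}$. By (9) and $k\ge K^2$, it follows that $|\mathbb E\,\mathcal B\Phi(X)|\le CMe^{2\tau}k/K$. Together with (12), this gives
$$\mathbb E\,I(X)\le C\lambda Me^{2\tau}k/K.\tag{13}$$

*Step 2: the mixture.* Let $\phi^*_v(x)=\sum_jp_j(x)\,\bar\phi^j_v(x)$. This score has norm at most $1$. It depends on $S$, which Lemma 4 permits.

Clearly $\mathcal H\phi^*=\sum_jp_j\mathcal H\bar\phi^j$. By (4), Cauchy–Schwarz, (2) and Pinsker's inequality,
$$\Big|\mathcal D\phi^*(x)-\sum_jp_j(x)\,\mathcal D\bar\phi^j(x)\Big|\le M\sum_{w\sim x}\nu(w)\,|V(w)|\,\|p(wx)-p(x)\|_1\le CM\sqrt{|x|\,I(x)}.$$
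Take expectations, using Cauchy–Schwarz, Lemma 1 and (13). Lemma 4 applied to $\phi^*$ then gives
$$\mathbb E\sum_jp_j(X)Z_j(X)\le\epsilon+C\sqrt{\lambda(Me^\tau)^3/K}.$$
The entropy of $p$ is at most $\log(2m)$, so $\max_jZ_j\le\sum_jp_jZ_j+\log(2m)/\lambda$. Choosing $\lambda=(K\log^2(2m))^{1/3}/(Me^\tau)$ finishes the proof. $\square$

**Theorem 3.** *Consider any local model normalized as in (1), any $m$ detectors and any $0<\epsilon\le1/2$. Put*
$$k_0=(Ke^{2\tau}/\epsilon)^2\le(1/\epsilon)^{\exp(C\tau)}\log^2(2m).$$
*For every initial configuration with $k\ge k_0$, the output of Rewind satisfies*
$$\mathbb E\,F(\hat S)\ \ge\ \max_j\ \mathbb E\,F(\psi_j(X))-C\epsilon.$$

*Proof.* Let $F_j(x)=\mathbb E\,F(\psi_j(x))$. For every set $U$ and every $\kappa\ge1$,
$$\Big|\frac{2|U\cap S|}k\cdot\frac\kappa{|U|+\kappa}-F(U)\Big|=F(U)\,\frac{|U|}{|U|+\kappa}\,\frac{|\kappa-k|}k.$$
The left side is also at most $2$. The scores (8) therefore satisfy
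$$\Big|\frac2k\mathcal H\phi^j(x)-F_j(x)\Big|\le\eta(x):=\mathbb E\min\Big\{2,\frac{|\mathrm{Count}(x)-k|}k\Big\}$$
for all $j$. After blurring, $|\frac2k\mathcal H\bar\phi^j-\bar F_j|\le\bar\eta$. Theorem 2 and (10) give $\mathbb E\,\bar\eta(X)\le C\epsilon$.

Combining this with Lemma 7 and (7) yields
$$\mathbb E\max_j\big|2\hat h_j/k-\bar F_j(X)\big|\le C\epsilon.\tag{14}$$
The index $\hat\jmath$ maximizes $\hat h_j$, and the last step of Rewind uses fresh randomness. Hence
$$\mathbb E\,F(\hat S)=\mathbb E\,\bar F_{\hat\jmath}(X)\ge\mathbb E\max_j\bar F_j(X)-C\epsilon.$$
Finally, (10) gives $\mathbb E\,\bar F_j(X)\ge\mathbb E\,F_j(X)-5\epsilon$ for every $j$. $\square$

### 4.4 Time Complexity and Instance Optimality

We count real arithmetic at unit cost. A move from $x$ can be sampled without listing the bursts. Choose $u\in A(x)$ uniformly, run all clocks for time $2\alpha$, and reveal only the cluster that contains $u$. This cluster equals a given burst $w$ with $u\in V(w)$ with probability
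$$2^{|w|}\nu(w)\,e^{-2\alpha r(w)},$$
where $r(w)\le|w|+1$ is the total rate of the transitions that meet $V(w)$. Accept it with probability
$$\frac{2^{-|w|}e^{2\alpha r(w)}}{|V(w)\cap A(x)|}\le1.$$
If there is no cluster, or it is rejected, return the empty word. Each $w\sim x$ is then returned with probability $\nu(w)/|x|$.

The exploration is dominated by a branching process with mean offspring $2\alpha<1$, so its expected size is bounded. As $K,T=O(k_0)$, Rewind makes $O(mk_0)$ detector calls and samples $O(mk_0^2)$ moves. Its expected time outside the detectors is polynomial in $m$, $k_0$ and the input size.

We can now compete with all programs at once by enumerating them, as in Levin's universal search [17].

**Theorem 4.** *Fix $\tau^*\ge1$ and $d\ge1$. There are $\theta>0$ and an algorithm with polynomial expected running time whose output $\hat S$ has the following property. Let $\mathcal A$ be any randomized algorithm that reads the model, $\tau$ and $X$, and runs in time $O(s^d)$ on inputs of size $s$. For all sufficiently large $n$, depending only on $\mathcal A$, $\tau^*$ and $d$,*
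$$\mathbb E\,F(\hat S)\ \ge\ \mathbb E\,F(\mathcal A(X))-(\log n)^{-\theta}$$
*on every local model with normalized age $\tau\le\tau^*$ and every initial configuration with $k\ge\log^3n$.*

*Proof.* Take the first $m=n$ programs as detectors. Stop each after $s^{d+1}$ steps, and treat a missing or invalid output as the empty set. For large $n$, one of these detectors is $\mathcal A$. Run Rewind with $\epsilon=(\log n)^{-\theta}/C$. If $\theta$ is small enough in terms of $\tau^*$, then $k_0\le\log^3n$ for large $n$. Theorem 3 and the time bound above apply. $\square$

## 5. Discussion and Conclusion

In a known continuous-time local model, one early snapshot of an outbreak with many sources suffices to count those sources and to select a nearly best detector. In the worst case over networks, "early" means a normalized age of order $\log\log k$.

Some of the assumptions cannot simply be dropped. If the age is unknown, every intermediate configuration is an equally valid starting point. Theorem 2 is also false for the synchronous SI model of [1] with infection probability $1$: on a perfect matching, one source per edge and two sources per edge give the same snapshot. We prove nothing about the synchronous model with smaller probabilities, about incomplete observation, or about approximating the symmetric difference objective.

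Our constants are far too large for practical use, and we report no experiments. The lower bound uses cliques whose size is polylogarithmic in $k$. Whether SI on networks of bounded degree has a longer horizon remains open.

## References

[1] H. T. Nguyen, P. Ghosh, M. L. Mayo and T. N. Dinh. Multiple infection sources identification with provable guarantees. arXiv:1608.06492, 2016.

[2] D. Shah and T. Zaman. Rumors in a network: Who's the culprit? *IEEE Trans. Inf. Theory*, 2011.

[3] J. Khim and P.-L. Loh. Confidence sets for the source of a diffusion in regular trees. arXiv:1510.05461, 2015.

[4] W. Luo, W. P. Tay and M. Leng. Identifying infection sources and regions in large networks. *IEEE Trans. Signal Process.*, 2013.

[5] K. Zhu, Z. Chen and L. Ying. Catch'em all: Locating multiple diffusion sources in networks with partial observations. arXiv:1611.06963, 2016.

[6] B. A. Prakash, J. Vreeken and C. Faloutsos. Spotting culprits in epidemics: How many and which ones? *ICDM*, 2012.

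[7] T. Lappas, E. Terzi, D. Gunopulos and H. Mannila. Finding effectors in social networks. *KDD*, 2010.

[8] Q. Dawkins, T. Li and H. Xu. Diffusion source identification on networks with statistical confidence. *ICML*, 2021.

[9] X. Jian et al. Conformal prediction for multi-source detection on a network. arXiv:2511.08867, 2025.

[10] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger. Universal discrete denoising: Known channel. *IEEE Trans. Inf. Theory*, 2005.

[11] E. Ordentlich. Denoising as well as the best of any two denoisers. arXiv:2007.05905, 2020.

[12] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*, 2006.

[13] D. S. Wild and Á. M. Alhambra. Classical simulation of short-time quantum dynamics. arXiv:2210.11490, 2022.

[14] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

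[15] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*, Chapters 4 and 18. Cambridge University Press, 2017.

[17] L. A. Levin. Universal sequential search problems. *Problems of Information Transmission*, 1973.
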